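\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{tikz}
\usetikzlibrary{arrows.meta}
\tikzset{>={Stealth},obs/.style={circle,draw,inner sep=1pt,minimum size=7mm}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\sG}{\mathcal{G}}
\newcommand{\sH}{\mathcal{H}}
\newcommand{\sK}{\mathcal{K}}
\newcommand{\doo}{\mathrm{do}}
\newcommand{\cond}{\,\vert\,}
\newcommand{\Pa}{\mathrm{Pa}}
\newcommand{\An}{\mathrm{An}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ee}{\mathbf{e}}

\title{Back Doors, Front Doors and Instruments:\\ The Only Ways to Identify a Causal Effect from a Single Cluster}
\author{Claude}
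\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clustering replaces a set of variables in a causal diagram by one variable. Existing theory asks whether a causal effect remains identifiable in the clustered graph, a test that even back-door adjustment can fail. We ask whether the effect can be computed by any method that treats the set as a single variable, that is, by a method whose answer does not depend on how the joint states of the set are coded. For one treatment, one outcome and one cluster, we give a complete answer in diagrams of every size. The effect is identifiable exactly when it equals the marginal distribution of the outcome, its conditional distribution given the treatment, the back-door functional or the front-door functional. In linear Gaussian models with multivariate cluster members, generic identification adds only instrumental variables, in three forms. We also show that identifiability lost by contracting a transit cluster cannot be recovered by any such method. With more clusters the picture changes. Two clusters can identify an effect that has no formula in sums, products and quotients, three clusters require infinitely many functionals, and the least number of clusters that identifies an effect in an $n$-vertex diagram is NP-hard to approximate within $n^{1-\delta}$ for every $\delta>0$.
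\end{abstract}

\section{Introduction}

A causal diagram with many vertices is hard to draw and to defend, and this has been held against the graphical approach to causal inference \citep{imbens}. In practice, variables are handled in groups. The back-door and front-door formulas \citep{pearl} each involve a treatment, an outcome and one further set of variables, and neither looks inside that set. Sometimes one cannot look inside: when covariates arrive as a text, an image or an embedding, the variables of the diagram are not available one by one. It is therefore natural to ask when a set of variables can be treated as a single variable without losing the causal effect.

\citet{thk} posed this as a question about graphs. They contracted a set to one vertex and introduced transit clusters, for which the contraction preserves identifiability under additional conditions. \citet{anand} showed that identification in any acyclic clustered graph carries over to the original graph. Later work has extended the converse to data fusion \citep{tabell} and to wider classes of clusters \citep{nykanen,tabell2}.

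However, the clustered graph does not settle the question. In Figure~\ref{fig}(a), the set $\{z_1,z_2\}$ satisfies the back-door criterion, so it can certainly be used as a single variable. Yet the effect of $a$ on $b$ is not identifiable in the graph obtained by contracting it. Contracting the transit cluster $\{r,e\}$ in Figure~\ref{fig}(b) also destroys identifiability, and the clustered graph does not tell us whether this loss is equally superficial.

\begin{figure}[ht]
\centering
\begin{tikzpicture}
\node[obs] (a) at (0,0) {$a$}; \node[obs] (b) at (2.6,0) {$b$};
\node[obs] (z1) at (1.3,1.1) {$z_1$}; \node[obs] (z2) at (1.3,-1.1) {$z_2$};
\draw[->] (a)--(b); \draw[->] (z1)--(b); \draw[->] (z2)--(a);
\draw[<->,dashed] (a)--(z1); \draw[<->,dashed] (z2)--(b);
\node at (1.3,-1.9) {(a)};
\end{tikzpicture}\hfill
\begin{tikzpicture}
\node[obs] (r) at (0,0) {$r$}; \node[obs] (e) at (1.3,0) {$e$};
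\node[obs] (a) at (2.6,0) {$a$}; \node[obs] (b) at (3.9,0) {$b$};
\draw[->] (r)--(e); \draw[->] (e)--(a); \draw[->] (a)--(b);
\draw[<->,dashed] (r) to[bend left=45] (a);
\draw[<->,dashed] (r) to[bend right=40] (b);
\node at (1.95,-1.9) {(b)};
\end{tikzpicture}\hfill
\begin{tikzpicture}
\node[obs] (a) at (0,-1.1) {$a$}; \node[obs] (b) at (4,-1.1) {$b$};
\node[obs] (z1) at (0.5,1.1) {$z_1$}; \node[obs] (z2) at (3.5,1.1) {$z_2$};
\node[obs] (c1) at (1.15,-0.2) {$c_1$}; \node[obs] (c2) at (2.85,-0.2) {$c_2$};
\draw[->] (a)--(b); \draw[->] (z1)--(a); \draw[->] (z2)--(b);
\draw[<->,dashed] (a)--(c1); \draw[<->,dashed] (b)--(c2);
\draw[<->,dashed] (z1)--(z2); \draw[<->,dashed] (c1)--(c2);
\draw[<->,dashed] (z1)--(c2); \draw[<->,dashed] (c1)--(z2);
\node at (2,-1.9) {(c)};
\end{tikzpicture}
\caption{The effect of $a$ on $b$ is identifiable in each diagram, but not after contracting (a) $\{z_1,z_2\}$, (b) $\{r,e\}$, or (c) $\{z_1,c_1\}$ and $\{z_2,c_2\}$. It can still be computed from the clusters in (a) and (c), but not in (b).}
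\label{fig}
\end{figure}

A second line of work fixes a formula and asks in which diagrams it is valid. Complete criteria are known for covariate adjustment \citep{svr,perkovic} and, following \citet{wu}, for the front-door formula \citep{fdcomplete}. Other given formulas can be checked by the methods of \citet{freni} and \citet{tikka26}, and \citet{yvernes} study formulas shared by several diagrams. These results do not say which formulas exist. In particular, they leave open whether some large diagram admits a third formula that uses a single set of variables.

We call an effect identifiable from given clusters if it is determined by the data when each cluster is observed only up to an unknown bijection. The full diagram is known, and no restriction is placed on the form of the answer. Invariance under unknown mixing is a familiar obstacle in representation learning, where it prevents recovery of the mixed variables \citep{hyvarinen,locatello}. Our target is the effect, which may survive even when the variables do not.

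Our first and main contribution is a complete classification for one cluster. Apart from the two cases in which the cluster is not needed, the back-door and front-door formulas exhaust all possibilities (Theorem~\ref{th:main}). For generic identification in linear Gaussian models, the only further possibility is an instrumental variable (Theorem~\ref{th:linear}). The classification yields three ways of extracting the instrument from the cluster. One is two-stage least squares, and we have not found the other two in the literature.

Our second contribution concerns a transit cluster in an arbitrary diagram whose other variables are observed separately. Here the clustered graph gives exactly the right answer, with no condition on c-components (Theorem~\ref{th:transit}).

Our third contribution shows that the short list for one cluster is exceptional. Two clusters can require solving an integral equation, no finite list of functionals covers three clusters, and the least sufficient number of clusters can be linear in the size of the diagram and is hard to approximate (Theorems~\ref{th:two}--\ref{th:number}).

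Section~\ref{sec:def} defines identification from clusters. Sections~\ref{sec:one} and \ref{sec:linear} give the nonparametric and linear classifications, and Section~\ref{sec:several} treats transit clusters and several clusters. Section~\ref{sec:use} contains examples and Section~\ref{sec:disc} discusses the scope of the results. All proofs are in Appendix~\ref{app:proofs}, and the background results they use are stated in Appendix~\ref{app:hedges}.

\section{Identification from Clusters}\label{sec:def}

A causal diagram $\sG=(V,E)$ has directed edges, which form no cycle, and bidirected edges, which stand for unobserved common causes. Vertices joined by a bidirected edge are siblings. We write $\Pa(v)$ for the parents of $v$ and $\An(v)$ for its ancestors. Every vertex counts as its own ancestor and descendant. The subgraph induced by $W$ is $\sG[W]$. The graphs $\sG[\overline a]$ and $\sG[\underline a]$ are obtained by deleting the edges with an arrowhead at $a$ and the edges directed out of $a$, respectively. A c-component is a connected component of the bidirected part of a graph. A \emph{trek} is a path without colliders, and a \emph{back-door trek} from $a$ is a trek with an arrowhead at $a$. A \emph{collider path} is a path all of whose interior vertices are colliders.

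A model of $\sG$ assigns an independent latent variable to each bidirected edge. It assigns to each vertex $v$ a variable $X_v$ with a strictly positive conditional density given its parents and its latent variables. The state space of $X_v$ is part of the model and may be any standard Borel space with a $\sigma$-finite measure. In particular, a vertex may represent a random vector, as in \citet{thk}. Our counterexamples use only finite sets and Euclidean spaces. The intervention $\doo(x_A)$ deletes the densities of the vertices in $A$ and fixes their values.

\begin{definition}[Identifiability from clusters]\label{def:id}
Let $A,B,T_1,\ldots,T_k$ be disjoint subsets of $V$. Two models of $\sG$ are \emph{indistinguishable} if there are bimeasurable bijections $\phi_1,\ldots,\phi_k$, called \emph{recodings}, such that
\[
(X_A,X_B,\phi_1(X_{T_1}),\ldots,\phi_k(X_{T_k}))
\]
in the first model has the distribution of $(X_A,X_B,X_{T_1},\ldots,X_{T_k})$ in the second. The effect $p(x_B\cond\doo(x_A))$ is \emph{identifiable from the clusters} $T_1,\ldots,T_k$ if indistinguishable models agree on it for almost every $x_A$.
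\end{definition}

The vertices in $A\cup B\cup T_1\cup\cdots\cup T_k$ are \emph{recorded}, and the others are not used. If each vertex outside $A\cup B$ forms its own cluster, we obtain ordinary identifiability. A functional is \emph{valid} if it returns the effect from the distribution of the recorded variables in every model and under every recoding. Any identifying formula that mentions each $X_{T_i}$ only as a whole is valid in this sense, but a functional need not be given by a formula, or even be continuous.

The \emph{induced graph} replaces each cluster by one vertex that inherits the edges of its members to the rest of the graph. The next lemma restates the soundness result of \citet{anand} in our terms. Figure~\ref{fig}(a) shows that its converse fails.

\begin{lemma}\label{lem:induced}
Suppose that all vertices are recorded and that the induced graph is acyclic. An effect that is identifiable in the induced graph is identifiable from the clusters.
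\end{lemma}

\section{Back Doors and Front Doors}\label{sec:one}

Consider a treatment $a$, an outcome $b$ and a cluster $T\subseteq V\setminus\{a,b\}$. The cluster may contain any mixture of causes and effects of $a$ and $b$, so its induced graph may be cyclic. Let $\sH$ be the latent projection of $\sG$ onto $\{a,b\}\cup T$. It has an edge $u\to v$ when $\sG$ has a directed path from $u$ to $v$ with unrecorded interior, and an edge $u\leftrightarrow v$ when $\sG$ has a trek with unrecorded interior and arrowheads at $u$ and $v$. We use four conditions on $\sH$.
\begin{description}
\item[(N)] There is no directed path from $a$ to $b$.
\item[(U)] There is no back-door trek from $a$ to $b$.
\item[(B)] No member of $T$ descends from a vertex other than $a$ on a directed path from $a$ to $b$, and $T$ blocks every path between $a$ and $b$ that is not directed from $a$ to $b$.
\item[(F)] In $\sH[\underline a]$, the empty set d-separates $a$ from $T$. In $\sH[\overline a]$, the set $T$ d-separates $a$ from $b$.
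\end{description}
Condition (B) is the adjustment criterion of \citet{svr}, and (F) is the generalized front-door criterion of \citet{wu}. The corresponding functionals are
\begin{align}
&p(x_b), \label{eq:N}\\
&p(x_b\cond x_a), \label{eq:U}\\
&\int p(x_b\cond x_a,x_T)\,p(x_T)\,dx_T, \label{eq:B}\\
&\int p(x_T\cond x_a)\int p(x_b\cond x_a',x_T)\,p(x_a')\,dx_a'\,dx_T. \label{eq:F}
\end{align}

\begin{theorem}[Classification for one cluster]\label{th:main}
For every causal diagram $\sG$ and every $a$, $b$ and $T$, the following are equivalent.
\begin{enumerate}
\item The effect $p(x_b\cond\doo(x_a))$ is identifiable from the cluster $T$.
\item One of the functionals \eqref{eq:N}--\eqref{eq:F} equals the effect in every model of $\sG$.
\item One of the conditions \textnormal{(N), (U), (B)} and \textnormal{(F)} holds.
\end{enumerate}
\end{theorem}

The new content is that statement 1 implies the other two. Earlier completeness theorems give a model in which a particular formula is wrong. Here, if all four conditions fail, every functional is wrong in some model. The proof produces two linear Gaussian models that have different effects and whose recorded distributions differ only by a linear recoding of $X_T$.

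The same four functionals arise for finite state spaces when positivity is imposed on the cluster rather than on its members.

\begin{proposition}\label{prop:finite}
Consider instead the models with finite state spaces in which conditional probabilities may vanish but $p(x_a,x_b,x_T)>0$ whenever $p(x_T)>0$. Let recodings be bijections between the supports of $X_T$. Then statements 1 and 2 of Theorem~\ref{th:main} are still equivalent.
\end{proposition}

Theorem~\ref{th:main} also turns the known searches for adjustment sets \citep{zander} and front-door sets \citep{fdalg} into a search over all methods that use one cluster.

\begin{corollary}\label{cor:alg}
Given $R\subseteq V\setminus\{a,b\}$, one can find in $O(|V|+|E|)$ time a cluster $T\subseteq R$ from which the effect is identifiable, or determine that none exists.
\end{corollary}

\section{Linear Models and Instruments}\label{sec:linear}

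Instrumental variables do not appear in Theorem~\ref{th:main} because they need parametric assumptions. We therefore turn to generic identification in linear models, in the tradition of \citet{brito} and \citet{foygel}.

We work on the projection $\sH$. Let $X_a$ and $X_b$ be scalars and let $X_t\in\R^d$ for each $t\in T$, where $d\ge3$ is fixed. The model is
\[
X=\Lambda X+\varepsilon,\qquad \varepsilon\sim N(0,\Phi).
\]
The block $\Lambda_{vu}$ vanishes unless $u\to v$. The matrix $\Phi$ is positive definite, and for $u\ne v$ its block $\Phi_{uv}$ vanishes unless $u\leftrightarrow v$. The parameters $\theta=(\Lambda,\Phi)$ form an open convex set $\Theta$, and the total effect is $\tau=[(I-\Lambda)^{-1}]_{ba}$.

Put $O=\{a,b\}$. Let $\Sigma$ be the covariance matrix of $X_O$ and $\Omega$ its conditional covariance matrix given $X_T$. Both $2\times2$ matrices are unchanged by every recoding of $X_T$. The unit vectors of $\R^2$ are $\ee_a$ and $\ee_b$.

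The cluster can have four kinds of \emph{contact} with $O$:
\begin{center}
\begin{tabular}{ll}
1. $a$ has a parent or sibling in $T$, & 3. $a$ has a child in $T$,\\
2. $b$ has a parent or sibling in $T$, & 4. $b$ has a child in $T$.
\end{tabular}
\end{center}
Let $N_1,N_2,N_3,N_4$ consist of the members of $T$ that are siblings of $a$, siblings of $b$, children of $a$ and children of $b$, respectively. Two contacts $i\ne j$ are \emph{linked} if some c-component of $\sH[T]$ meets both $N_i$ and $N_j$. Our fifth condition is the following.
\begin{description}
\item[(I)] The edges $a\to b$ and $a\leftrightarrow b$ are present and are the only treks between $a$ and $b$. Contact 1 is present, at most one other contact is present, and no contacts are linked.
\end{description}

\begin{theorem}[Linear classification]\label{th:linear}
Let $d\ge 3$.
\begin{enumerate}
\item Under \textnormal{(N), (U), (B)} and \textnormal{(F)}, the effect $\tau$ equals, respectively,
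\[
0,\qquad \frac{\Sigma_{ab}}{\Sigma_{aa}},\qquad
\tau_B=\frac{\Omega_{ab}}{\Omega_{aa}},\qquad
\tau_F=\frac{\Sigma_{ab}}{\Sigma_{aa}}-\frac{\Omega_{ab}}{\Omega_{aa}}.
\]
\item Under \textnormal{(I)}, for almost every $\theta$,
\begin{equation}\label{eq:iv}
\tau=\frac{\ee_b^\top(\Sigma-\Omega)u}{\ee_a^\top(\Sigma-\Omega)u},\qquad
u=\begin{cases}
\Omega^{-1}\ee_b&\text{if $a$ has a child in $T$},\\
\Omega^{-1}\ee_a&\text{if $b$ has a child in $T$},\\
\ee_a&\text{otherwise}.
\end{cases}
\end{equation}
\item Suppose that none of the five conditions holds. Then for almost every $\theta$, every neighborhood of $\theta$ contains a parameter $\theta'$ with $\tau(\theta')\ne\tau(\theta)$ whose distribution differs from that of $\theta$ only by an invertible linear recoding of $X_T$.
\end{enumerate}
\end{theorem}

Formula \eqref{eq:iv} is the instrumental variable ratio for the instrument $u^\top\E[X_O\cond X_T]$. Up to scale, this instrument is the contribution of $X_T$ to a linear regression. In the three cases, we regress $X_b$ on $(X_a,X_T)$, regress $X_a$ on $(X_b,X_T)$, or regress $X_a$ on $X_T$. The last case is two-stage least squares. Part 3 shows that in all remaining diagrams, identification fails for typical parameters and even locally.

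\section{Transit Clusters and Several Clusters}\label{sec:several}

We next allow sets of treatments and outcomes, and we record every vertex outside the cluster separately.

\begin{definition}[Spine]
A \emph{spine} of $T$ is a directed path in $\sG[T]$ from a vertex $r$ to a vertex $e$, possibly with $r=e$, such that every outside parent of a member of $T$ is a parent of $r$, every outside sibling is a sibling of $r$, and every outside child is a child of $e$.
\end{definition}

In a transit cluster \citep{thk}, the members with outside parents, called receivers, share these parents, including the latent ones. The members with outside children, called emitters, share these children. If both kinds exist, every receiver is an ancestor of an emitter. Thus, when the emitters are observed, a shortest directed path from a receiver to an emitter is a spine. If one kind is absent, a single vertex serves. A set with a spine has an acyclic induced graph, because a cycle through its representative could be routed along the spine.

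\begin{theorem}\label{th:transit}
Let $T$ have a spine and let $A,B\subseteq V\setminus T$ be disjoint. Let every vertex outside $A\cup B\cup T$ form its own cluster. Then $p(x_B\cond\doo(x_A))$ is identifiable from these clusters and $T$ if and only if it is identifiable in the induced graph.
\end{theorem}

For general clusters, new kinds of identification appear as soon as there are two.

\begin{theorem}[Two clusters]\label{th:two}
In Figure~\ref{fig}(c), let $T_1=\{z_1,c_1\}$ and $T_2=\{z_2,c_2\}$.
\begin{enumerate}
\item For every bounded function $g$, the equation
\begin{equation}\label{eq:bridge}
\E[h(X_a,X_{T_2})\cond X_a,X_{T_1}]=\E[g(X_b)\cond X_a,X_{T_1}]
\end{equation}
has a bounded solution $h$, and every bounded solution satisfies $\E[h(x_a,X_{T_2})]=\E[g(X_b)\cond\doo(x_a)]$ for almost every $x_a$. Hence the effect is identifiable from $T_1,T_2$.
\item When all six variables are binary, no valid functional is twice continuously differentiable on a neighborhood of the uniform distribution in the probability simplex. In particular, no formula built from marginals of $p(x_a,x_b,x_{T_1},x_{T_2})$ by sums, products and quotients is valid.
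\end{enumerate}
\end{theorem}

Equation \eqref{eq:bridge} is the bridge equation of proximal causal inference \citep{miao}, and the use of a treatment weight to show that all its solutions agree follows \citet{kallus}. In our setting the diagram itself guarantees that the bridge and the weight exist, so no rank or completeness assumption is needed. \citet{kivva} found a related failure of rational formulas in data fusion.

\begin{theorem}[Three clusters]\label{th:three}
There are diagrams $\sG_1,\sG_2,\ldots$ without bidirected edges, each with three clusters, such that $p(x_b\cond\doo(x_a))$ is identifiable from the clusters in every $\sG_r$, but no functional is valid in two of them.
\end{theorem}

Finally, when $p(x_b\cond\doo(x_a))$ is identifiable in $\sG$, let $\kappa(\sG)$ be the least number of clusters from which it is identifiable. Vertices may be left unrecorded.

\begin{theorem}[Number of clusters]\label{th:number}
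From an undirected graph $\sK$ with $n$ vertices, none isolated, and chromatic number $\chi$, one can construct in polynomial time a diagram $\sG_\sK$ with $3n+2$ vertices such that
\[
\chi\le\kappa(\sG_\sK)\le3\chi .
\]
Hence $\kappa(\sG)$ can be at least $(|V|-2)/3$, and for every $\delta>0$ it is NP-hard to approximate $\kappa(\sG)$ within a factor $|V|^{1-\delta}$. The same conclusions hold for the least number of clusters that partition $V\setminus\{a,b\}$ and induce an acyclic graph in which the effect is identifiable.
\end{theorem}

\section{Use Cases and Illustrations}\label{sec:use}

\subsection{Embedded covariates}

Suppose that a clinical note encodes a confounder $z$ and a mediator $m$, with $a\leftarrow z\to b$ and $a\to m\to b$. Either variable alone identifies the effect. For $T=\{z,m\}$ all five conditions fail, so the note does not identify it, even for generic linear Gaussian parameters. More generally, if a method that first separates an embedding into confounders, mediators and colliders is correct for all models and encodings, then one of \eqref{eq:N}--\eqref{eq:F} applied to the raw embedding is already correct. Any gain in identification must come from assumptions beyond the diagram.

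\subsection{Top-down modeling}

In Figure~\ref{fig}(b), the path $a\leftrightarrow r\leftrightarrow b$ violates (B) and the edge $a\to b$ violates (F). Conditions (N) and (U) also fail. The loss of identifiability that \citet{thk} observed for this transit cluster is thus unavoidable. A study that measures the concept $\{r,e\}$ as a whole, without distinguishing its two parts, cannot identify the effect.

\subsection{An instrument mixed with an effect of the treatment}

Let $T=\{z,c\}$ and
\[
X_a=X_z+U+\nu_a,\qquad X_b=\tau X_a+U+\nu_b,\qquad X_c=X_a+\nu_c,
\]
where $X_z,U,\nu_a,\nu_b,\nu_c$ are independent standard normal variables and $U$ is latent. Only an unknown mixture of $X_z$ and $X_c$ is recorded. Regression on the treatment gives $\tau+1/3$, adjustment for the cluster gives $\tau+1/2$, and two-stage least squares gives $\tau+2/7$. However, condition (I) holds. The regression of $X_b$ on $(X_a,X_T)$ is $(\tau+\tfrac12)X_a-\tfrac12X_z$. Its cluster part isolates the instrument in any coordinates, and \eqref{eq:iv} returns $\tau$.

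\section{Discussion}\label{sec:disc}

We have treated clustering as a restriction on how the data are used. For one treatment, one outcome and one cluster, the classical designs turn out to be exhaustive: adjustment and the front door in nonparametric models, together with instruments in linear Gaussian models. Since the diagram may be arbitrarily large, no assumption about the graphical structure inside the cluster can produce a further design.

The classification has limits. The treatment and the outcome are single vertices, although in Theorem~\ref{th:main} they may be multivariate. The necessity proofs use either continuous variables or positivity at the level of the cluster, and we make no claim for the narrower class of finite models with $p(x_V)>0$. Theorem~\ref{th:linear} does not cover cluster members known to have dimension one or two, where rank constraints may carry information, nor methods that exploit non-Gaussian errors.

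Two questions remain open. One is whether finitely many functionals cover all diagrams with two clusters. The other is to characterize identifiability from one cluster without a spine when further variables are recorded separately.

\appendix
\section{Proofs}\label{app:proofs}

We prove Theorem~\ref{th:linear} before Theorem~\ref{th:main}, which is deduced from it.

\subsection{The induced graph}

\begin{proof}[Proof of Lemma~\ref{lem:induced}]
Multiply the conditional densities of the members of each cluster and integrate out the latent variables internal to it. Merge the latent variables that join the same pair of vertices of the induced graph. This gives a model of the induced graph with the same distribution and the same effect. Recoding a vertex gives another such model. Indistinguishable models of $\sG$ therefore yield models of the induced graph with equal distributions, and these agree on the effect.
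\end{proof}

\subsection{The linear classification}

The effect $\tau$ and the six entries of $(\Sigma,\Omega)$ are rational functions without poles on $\Theta$. We call $\tau$ \emph{free} if it is not algebraic over the field generated by these six entries.

\begin{lemma}\label{lem:free}
If $\tau$ is free, the conclusion of part 3 of Theorem~\ref{th:linear} holds.
\end{lemma}
\begin{proof}
By the Jacobian criterion for algebraic independence, the generic rank of the differential of $(\Sigma,\Omega,\tau)$ exceeds that of $(\Sigma,\Omega)$. Both generic ranks are attained outside a proper algebraic subset of $\Theta$. Near a point $\theta$ where they are attained, the level set of $(\Sigma,\Omega)$ is a manifold, and $d\tau$ does not vanish on its tangent space at $\theta$. So there are points $\theta'$ arbitrarily close to $\theta$ with the same $(\Sigma,\Omega)$ and a different $\tau$.

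In both models, recode $X_T$ linearly to have identity covariance. The cross-covariance matrices $C$ and $C'$ of $X_O$ with the recoded cluster satisfy $CC^\top=\Sigma-\Omega=C'C'^\top$. Hence $C'=CM$ for an orthogonal matrix $M$. Recoding the first cluster by $M^\top$ makes the two centered Gaussian distributions equal.
\end{proof}

\begin{lemma}\label{lem:alg}
Let $f_1,\ldots,f_7$ be rational functions without poles on $\Theta$. Suppose that $f_7$ vanishes on a subset $\Theta'$ whose image under $(f_1,\ldots,f_6)$ has nonempty interior. Then $f_1,\ldots,f_6$ are algebraically independent. If $f_7$ is not identically zero, all seven functions are algebraically independent.
\end{lemma}
\begin{proof}
The first claim holds because a nonzero polynomial cannot vanish on an open set. For the second, take a nonzero polynomial $P$ with $P(f_1,\ldots,f_7)=0$. Since $f_7\not\equiv0$, we may divide out powers of the last variable and assume that $P(\,\cdot\,,0)$ is nonzero. But $P(\,\cdot\,,0)$ vanishes on the image of $\Theta'$, a contradiction.
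\end{proof}

We use two constructions. In both, unused edges have zero coefficients and unused coordinates are independent standard normal variables.

\paragraph{Path models.}
Such models are standard in completeness proofs for individual formulas \citep{perkovic,fdcomplete}. Given a path, use one coordinate of each of its vertices, with unit variances and a small correlation $\rho>0$ across each edge. Two vertices at distance $\ell$ then have correlation $\rho^\ell$ if the subpath between them is a trek, and correlation zero otherwise. With $t\in T$, this gives the following values.
\begin{center}
\begin{tabular}{clccc}
&Path&$\tau$&$\Sigma_{ab}/\Sigma_{aa}$&$\Omega_{ab}/\Omega_{aa}$\\\hline
(i)&$a\to b$&$\rho$&$\rho$&$\rho$\\
(ii)&$a\leftrightarrow b$&$0$&$\rho$&$\rho$\\
(iii)&$a\to b\to t$&$\rho$&$\rho$&$\rho/(1+\rho^2)$\\
(iv)&$a\leftrightarrow b\to t$&$0$&$\rho$&$\rho/(1+\rho^2)$\\
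(v)&$t\to a\leftrightarrow b$ or $t\leftrightarrow a\leftrightarrow b$&$0$&$\rho$&$\rho/(1-\rho^2)$\\
(vi)&collider path from $a$ to $b$ through $T$&$0$&$0$&nonzero
\end{tabular}
\end{center}
In (vi), the covariance matrix along the path is tridiagonal with nonzero off-diagonal entries. The corner entry of its inverse is therefore nonzero. This entry is $(\Omega^{-1})_{ab}$, so $\Omega_{ab}\ne0$.

\paragraph{Trek models.}
Take a trek with arrowheads at $a$ and $b$ and with $\ell\ge1$ interior vertices. Fix a positive definite $2\times2$ matrix $K$ and variances $v_a,v_b>0$. Let $(s,s')$ be Gaussian with covariance $K$. If $\ell=1$, put $Z_1=(s,s')$. If $\ell\ge2$, let $s=Z_1,\ldots,Z_\ell=s'$ be a scalar Gaussian Markov chain whose successive correlations lie in $(-1,1)$ and multiply to the correlation of $s$ and $s'$. Put
\[
\xi_a=s+\nu_a,\qquad \xi_b=s'+\nu_b,
\]
with independent noises of variances $v_a$ and $v_b$. Then $\xi_a,Z_1,\ldots,Z_\ell,\xi_b$ is a nondegenerate Gaussian Markov chain. It can be generated outward from any one member or any adjacent pair. Hence it is a linear model on the trek that uses at most two coordinates of each interior vertex.

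\begin{proof}[Proof of Theorem~\ref{th:linear}]
Let $\Theta_0$ be the open subset of $\Theta$ on which $\Phi$ is strictly diagonally dominant. Such a $\Phi$ is a positive diagonal matrix plus one positive semidefinite rank-one term for each pair of correlated coordinates. So the members of $\Theta_0$ are models in the sense of Section~\ref{sec:def}.

On $\Theta_0$, the four conditions imply \eqref{eq:N}--\eqref{eq:F} by Appendix~\ref{app:hedges}. Write $\E[X_b\cond X_a,X_T]=\tau_BX_a+\gamma^\top X_T$. The mean under \eqref{eq:B} is $\tau_Bx_a$. The mean under \eqref{eq:F} is $\gamma^\top\E[X_T\cond x_a]=\E[X_b\cond x_a]-\tau_Bx_a=\tau_Fx_a$. This proves part 1 on $\Theta_0$, and rationality extends it to $\Theta$.

Now assume that (N) and (U) fail. There are a directed path and a back-door trek from $a$ to $b$. By acyclicity, every back-door trek from $a$ to $b$ has an arrowhead at $b$. Call a path \emph{indirect} if it has an interior vertex. Four cases cover all possibilities.

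\medskip\noindent\emph{Case 1: there are an indirect directed path and an indirect back-door trek.}
Put a trek model on the first two coordinates and let $X_a=\xi_a$. On the third coordinates of the $k$ interior vertices of the directed path, let $m_1=X_a+\nu_1$ and $m_{i+1}=m_i+\nu_{i+1}$ with unit noises. Let $X_b=\tau m_k+\xi_b$. Then
\begin{gather*}
\Omega_{aa}=\frac{v_a}{1+v_a},\qquad \Omega_{bb}=v_b,\qquad \Omega_{ab}=0,\qquad \Sigma_{aa}=K_{11}+v_a,\\
\Sigma_{ab}=\tau\Sigma_{aa}+K_{12},\qquad
\Sigma_{bb}=\tau^2(\Sigma_{aa}+k)+2\tau K_{12}+K_{22}+v_b .
\end{gather*}
As $(\tau,v_a,v_b,K)$ varies, the six quantities $(\tau,\Omega_{aa},\Omega_{bb},\Sigma)$ fill an open set. Apply Lemma~\ref{lem:alg} with $f_7=\Omega_{ab}$. Whether or not $\Omega_{ab}$ vanishes identically, it follows that $\tau$ is free.

\medskip\noindent\emph{Case 2: the only directed path is $a\to b$, and there is an indirect back-door trek.}
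Take a trek model with $X_a=\xi_a$ and $X_b=\tau X_a+\xi_b$. With
\[
U=\begin{pmatrix}1&0\\ \tau&1\end{pmatrix},
\]
we have $\Omega=U\,\mathrm{diag}(v_a,v_b)\,U^\top$ and $\Sigma-\Omega=UKU^\top$. This family realizes every pair for which $\Omega$ and $\Sigma-\Omega$ are positive definite, and $\tau=\tau_B$ on it.

Suppose that (B) fails. Every vertex other than $a$ and $b$ lies in $T$, so the paths between $a$ and $b$ left open by $T$ are the collider paths. Hence either $b$ has a child or there is a collider path other than $a\to b$. One of the models (ii), (iii) and (vi) is then available, and $\tau\ne\tau_B$ in it. Lemma~\ref{lem:alg} with $f_7=\tau-\tau_B$ shows that $\tau$ is free.

\medskip\noindent\emph{Case 3: the only back-door trek is $a\leftrightarrow b$, and there is an indirect directed path.}
Consider
\[
X_a=\varepsilon_a,\qquad m=X_a+\nu_1,\qquad m'=\tau m+\nu_2,\qquad X_b=m'+\varepsilon_b,\qquad \varepsilon_b=\beta\varepsilon_a+\nu_b,
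\]
where $\varepsilon_a,\nu_1,\nu_2,\nu_b$ are independent with variances $v_a,v_1,v_2,v_b$. If the path has one interior vertex, that vertex carries $(m,m')$. Otherwise the first carries $m$, the last carries $m'$, and those between carry noisy copies of $m$ whose noise forms part of $\nu_2$. We obtain
\begin{gather*}
\Sigma_{aa}=v_a,\qquad \Omega_{aa}=\frac{v_av_1}{v_a+v_1},\qquad \Omega_{ab}=\beta\Omega_{aa},\qquad \Omega_{bb}=\beta^2\Omega_{aa}+v_b,\\
\Sigma_{ab}=(\tau+\beta)v_a,\qquad \Sigma_{bb}=(\tau+\beta)^2v_a+\tau^2v_1+v_b+v_2 .
\end{gather*}
The Jacobian with respect to $(v_a,v_1,\beta,v_b,\tau,v_2)$ is triangular and nonsingular. So $(\Sigma,\Omega)$ fills an open set, and $\tau=\tau_F$ on this family.

Suppose that (F) fails. If its first part fails, there is a back-door trek from $a$ to $T$. Its second vertex either lies in $T$, which gives model (v), or is $b$, which gives model (iv). If its second part fails, some collider path from $a$ to $b$ starts with an edge out of $a$, which gives model (i) or (vi). In each of these models $\tau\ne\tau_F$. Lemma~\ref{lem:alg} with $f_7=\tau-\tau_F$ shows that $\tau$ is free.

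\medskip\noindent\emph{Case 4: the only treks between $a$ and $b$ are $a\to b$ and $a\leftrightarrow b$.}
Here $\tau=\Lambda_{ba}$. If contact 1 is absent, then $X_a=\varepsilon_a$ is independent of $\varepsilon_T$. Replacing $\tau$ by $\tau+h$ and $\varepsilon_b$ by $\varepsilon_b-h\varepsilon_a$ preserves the distribution and the required zeros of $\Phi$, which proves part 3 directly. Assume from now on that contact 1 is present.

We first express $\Omega$ through the contacts. Let $U$ be as in Case 2 and put
\[
P=\Phi_{TO},\qquad L=\Lambda_{TO},\qquad \Delta=U^{-1}\Sigma U^{-\top}-\Phi_{OO}.
\]
The entries of $U^{-1}X_O$ are $X_a$ and $X_b-\tau X_a$. The first is a function of the errors of $\An(a)$. The second is a function of the errors of $b$ and of the ancestors of $\Pa(b)\cap T$. As there is no indirect trek, these two vertex sets are disjoint and $a\leftrightarrow b$ is the only bidirected edge between them. Hence $\Delta$ is diagonal. Its entry for $a$, or for $b$, vanishes if that vertex has no parent in $T$. Define the $4\times4$ matrix
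\[
\Gamma=\begin{pmatrix}\Gamma_{+}&\Gamma_{\times}\\ \Gamma_{\times}^\top&\Gamma_{-}\end{pmatrix}
=\begin{pmatrix}P&L\end{pmatrix}^{\!\top}\Phi_{TT}^{-1}\begin{pmatrix}P&L\end{pmatrix}
+\begin{pmatrix}\Delta&0\\0&0\end{pmatrix}.
\]
Column $i$ of $(P\ \ L)$ is supported on $N_i$, and $\Phi_{TT}^{-1}$ is block diagonal along the c-components of $\sH[T]$. Thus $\Gamma_{ii}=0$ if contact $i$ is absent, and $\Gamma_{ij}=0$ if $i\ne j$ are not linked.

The quadratic form of $\Omega^{-1}$ is $\varepsilon^\top\Phi^{-1}\varepsilon$ evaluated at $x_T=0$, where $\varepsilon_O=U^{-1}x_O$ and $\varepsilon_T=-Lx_O$. The Schur complement of $\Phi_{TT}$ in $\Phi$ is $U^{-1}(\Sigma-U\Gamma_+U^\top)U^{-\top}$. Completing the square gives
\begin{equation}\label{eq:precision}
\Omega^{-1}=\Gamma_-+(I+U\Gamma_\times)^\top(\Sigma-U\Gamma_+U^\top)^{-1}(I+U\Gamma_\times).
\end{equation}

Suppose that (I) holds, so that $\Gamma$ is diagonal. Put $v=(1,\tau)^\top$ and $w=\Sigma^{-1}v$. If contacts 3 and 4 are absent, then $\Sigma-\Omega=U\Gamma_+U^\top$, so $(\Sigma-\Omega)\ee_a=\Gamma_{11}v$. If one of them is present, then $\Gamma_{22}=0$, and \eqref{eq:precision} becomes
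\[
\Omega^{-1}-\Sigma^{-1}=\Gamma_-+c\,ww^\top,\qquad c=\frac{\Gamma_{11}}{1-\Gamma_{11}v^\top w}.
\]
Let $j=b$ under contact 3 and $j=a$ under contact 4. Then $\Gamma_-\ee_j=0$, so
\[
(\Sigma-\Omega)\Omega^{-1}\ee_j=\Sigma(\Omega^{-1}-\Sigma^{-1})\ee_j=c\,w_j\,v .
\]
In every case $(\Sigma-\Omega)u$ is a multiple of $v$. The multiple is nonzero almost everywhere. Indeed, $\Gamma_{11}\not\equiv0$, as one sees by using a single edge of contact 1, and $w_j\not\equiv0$ because the two edges between $a$ and $b$ realize every $(\Sigma,\tau)$. This proves part 2.

Suppose that (I) fails. Then three contacts are present or two are linked. We place three constructions on the three coordinates of the cluster vertices, with unit error variances and small strengths $\eta_1,\eta_2,\eta_3\ge0$.
\begin{itemize}
\item For a contact $i$, give one edge that witnesses it the coefficient or error covariance $\sqrt\eta$. This adds $\eta$ to $\Gamma_{ii}$ and changes no other entry.
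\item For linked contacts $i,j$, take a bidirected path in $\sH[T]$ from $N_i$ to $N_j$, possibly a single vertex. Give its edges error covariance $1/3$, and give the two corresponding edges to $O$ the value $\sqrt\eta$. This adds to $\Gamma$ the product of $\eta$ and a fixed matrix supported on $\{i,j\}^2$. The $(i,j)$ entry of that matrix is nonzero, being a corner entry of the inverse of a tridiagonal matrix as in (vi).
\end{itemize}
Use three contacts, or two linked contacts and their link. The contributions add because they use different coordinates, so $\Gamma=\sum_k\eta_k\Gamma^{(k)}$ for fixed matrices $\Gamma^{(k)}$. Any prescribed $(\Sigma,\tau)$ is attained for small $\eta$ by setting $\Phi_{OO}=U^{-1}\Sigma U^{-\top}-\Delta$. By \eqref{eq:precision}, $\Omega^{-1}$ is then rational in $(\Sigma,\tau,\eta)$, and
\[
\frac{\partial\Omega^{-1}}{\partial\eta_k}\Big|_{\eta=0}=W\Gamma^{(k)}W^\top,\qquad W=\begin{pmatrix}\Sigma^{-1}U&I\end{pmatrix}.
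\]
At $\tau=0$ and $\Sigma=\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$, the four columns $W_i$ of $W$ are pairwise linearly independent. Any three of the matrices $W_iW_i^\top$ therefore span the symmetric $2\times2$ matrices. So do $W_iW_i^\top$, $W_jW_j^\top$ and $W_iW_j^\top+W_jW_i^\top$. Hence $(\Sigma,\tau,\eta)\mapsto(\Sigma,\tau,\Omega^{-1})$ has a nonsingular Jacobian at this point with $\eta=0$, and also at nearby points with all $\eta_k>0$. Its image has interior in $\R^7$, so $\tau$ is free.

\medskip
Part 3 now follows from Lemma~\ref{lem:free}.
\end{proof}

\subsection{The nonparametric classification}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Statement 2 implies statement 1 because \eqref{eq:N}--\eqref{eq:F} are unchanged by recoding $X_T$.

\emph{Statement 3 implies statement 2.} Conditions (N), (U) and (F) are d-separation statements about recorded vertices. They hold in $\sG$ if they hold in $\sH$, and Appendix~\ref{app:hedges} applies. For (B), we check directly that the condition on the projection suffices. We may assume that (N) fails. Then in $\sH$ the vertex $b$ has no child, and its c-component $D$ contains neither $a$ nor a child of $a$ other than $b$. Let $D'$ be the set of the other recorded vertices. In terms of c-factors,
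\[
p(x_b\cond x_a,x_T)=\frac{Q[D]}{Q[D\setminus\{b\}]},\qquad p(x_T)=Q[D\setminus\{b\}]\int Q[D']\,dx_a,
\]
since $Q[D\setminus\{b\}]$ does not involve $x_a$. So \eqref{eq:B} equals $\int Q[D]\,(\int Q[D']\,dx_a)\,dx_T$. Integrate out the non-ancestors of $b$ in reverse topological order. The vertex $a$ then has no child in what remains of $D'$, so the inner integral removes it. The result is the $x_b$-margin of $Q[\An(b)\setminus\{a\}]$, which is the effect.

\emph{Statement 1 implies statement 3.} Suppose that all four conditions fail. If (I) also fails, Theorem~\ref{th:linear} gives indistinguishable models in the open set $\Theta_0$ with different effects. If (I) holds, let $X_T$ be independent of $X_O$, keep $\Sigma=I$, and vary $\tau$ near zero with $\Phi_{OO}=U^{-1}U^{-\top}$. This again gives such a pair in $\Theta_0$.

It remains to lift each model from $\sH$ to $\sG$. For every edge of $\sH$, fix a path in $\sG$ that gives rise to it. Each unrecorded vertex gets a separate block of coordinates for every such path through it. Along the path of a directed edge, pass on the value of the tail. Along the trek of a bidirected edge, generate the latent variable of that edge at the source of the trek and pass it down both sides. Add a small independent Gaussian noise at each copying step, so that all densities are positive. The copying noises that reach different recorded vertices are independent. We compensate for them by reducing the covariance of the private noise of each recorded vertex, which stays positive definite. The observational and interventional distributions of the recorded variables are then those of the model of $\sH$.
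\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
Again statement 2 implies statement 1. Assume statement 1. Under (N) or (U), formula \eqref{eq:N} or \eqref{eq:U} is valid, so consider the four cases above. Exact copying is now allowed, and models of $\sH$ lift to $\sG$ by copying. We let every interior vertex of a chosen path carry the same variable $Z$ and keep the rest of $T$ constant. Then $X_T$ is a recoding of $Z$.

In Case 2, generate $Z$ at the source of the trek, then $X_a$ given $Z$, and then $X_b$ given $(X_a,Z)$. This realizes every positive distribution of $(X_a,Z,X_b)$, with effect \eqref{eq:B}. Every model is indistinguishable from one of these, so \eqref{eq:B} is valid. In Case 3, let $X_a$ copy the latent variable of $a\leftrightarrow b$, generate $Z$ given $X_a$, and generate $X_b$ given $Z$ and the latent variable. This realizes every positive distribution with effect \eqref{eq:F}, so \eqref{eq:F} is valid.

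The other two cases contradict statement 1. In Case 1, a positive Markov chain $X_a,Z,X_b$ with dependent ends can be generated along either path, with effects $p(x_b\cond x_a)$ and $p(x_b)$. In Case 4, the same holds for a dependent pair $(X_a,X_b)$ and the two edges.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:alg}]
Conditions (N) and (U) do not depend on $T$ and are tested by reachability. An adjustment set within $R$ can be found, or excluded, in linear time \citep{zander}. For (F), compute the set $R_0$ of members of $R$ that the empty set d-separates from $a$ in $\sG[\underline a]$. Then search for a d-separator of $a$ and $b$ within $R_0$ in $\sG[\overline a]$, which also takes linear time \citep{zander}. By Theorem~\ref{th:main}, no other cluster can succeed.
\end{proof}

\subsection{Transit clusters}

A \emph{sign} is a variable with values in $\{-1,1\}$. The next lemma is a strictly positive version of the parity construction for hedges \citep{shpitser}.

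\begin{lemma}\label{lem:sign}
Let $q_v(x_v\cond x_{\Pa(v)})$, $v\in V$, be positive conditional distributions on finite state spaces. Let $F_1,\ldots,F_m$ be pairwise intersecting sets, each connected by bidirected edges. For $v\in F_j$, let $g_{jv}(x_v,x_{\Pa(v)})$ satisfy $\sum_{x_v}q_vg_{jv}=0$. For all sufficiently small weights $\epsilon_j>0$, there is a model such that, for every $A\subseteq V$,
\[
p(x_{V\setminus A}\cond\doo(x_A))=\Big(\prod_{v\notin A}q_v\Big)\Big(1+\sum_{j:\,F_j\cap A=\emptyset}\epsilon_j\prod_{v\in F_j}g_{jv}\Big).
\]
\end{lemma}
\begin{proof}
For each $j$, put independent uniform signs on the edges of a bidirected spanning tree of $F_j$, and let $U_{jv}$ be the product of those at $v$. Give $v$ the conditional distribution
\[
q_v\Big(1+\sum_{j:\,v\in F_j}\epsilon_j^{1/|F_j|}g_{jv}U_{jv}\Big).
\]
It is normalized, and positive for small weights. Expand the product over $v\notin A$ and average over the signs. A term survives only if, for each $j$, either all or none of the vertices of $F_j$ select their $j$th summand. As the sets intersect pairwise, at most one $j$ can be selected.
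\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:transit}]
Sufficiency is Lemma~\ref{lem:induced}. For necessity, let $t$ represent $T$ in the induced graph, and take the sets $S\subset F$ of a hedge in that graph (Appendix~\ref{app:hedges}). Choose a child $c(u)\in F$ for every $u\in F\setminus S$. We regard $F$ and $S$ as subsets of $V$ by replacing $t$ with $r$. They remain connected by bidirected edges.

Every vertex outside $T$ or on the spine carries a sign $x_v$, and the rest of $T$ is constant. Let $q_v$ be uniform, except that each spine vertex after $r$ has conditional mean equal to half the sign of its predecessor. Write $q=\prod_vq_v$ and $\pi=\prod_{v\in S}x_v$. Put $s=x_rx_e$ if $t\in F\setminus S$ and $s=1$ otherwise. Let $\sigma>0$ be the mean of $s$ under $q$.

For the first model, apply Lemma~\ref{lem:sign} to $F$ with weight $\epsilon$ and
\[
g_v=x_v\prod_{u:\,c(u)=v}x_u,
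\]
where the factor for $u=t$ is read as $x_e$. All the edges needed for this exist by the definition of a spine. The product of the $g_v$ is $\pi s$, so the distribution is $q(1+\epsilon\pi s)$. Since $F$ meets $A$, the mean of $\pi$ under $\doo(x_A)$ is zero.

If $s\equiv1$, the second model uses only the set $S$, with weight $\epsilon$ and $g_v=x_v$. Otherwise, let $r$ carry all the signs of the spine, with their joint distribution under $q$, and let the other spine vertices be constant. This is a recoding of $X_T$. Apply Lemma~\ref{lem:sign} to two sets. On $S$, use weight $\epsilon\sigma$ and $g_v=x_v$. On $F$, use weight $\epsilon$ and the earlier functions, but replace $x_r$ in $g_r$ by $s-\sigma$ and omit $x_e$ from $g_{c(t)}$. The distribution is
\[
q\big(1+\epsilon\sigma\pi+\epsilon\pi(s-\sigma)\big)=q(1+\epsilon\pi s).
\]
In either case the two models are indistinguishable. Since $S$ avoids $A$, the mean of $\pi$ under $\doo(x_A)$ is $\epsilon\sigma$ in the second model.

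Finally, we transmit this difference to $B$. Let $D$ be the set of vertices of $\sG$ that have a directed path to $B$ avoiding $A$. Routing paths along the spine shows that $S\subseteq D$. Each $u\in D\setminus B$ chooses a child in $D$. In both models, give every $v\in D$ an additional sign $y_v$. Its conditional mean is half the product of the $y_u$ over the vertices $u$ that chose $v$, multiplied by $x_v$ if $v\in S$. The models remain indistinguishable. Given the $x$-signs, the mean of $\prod_{v\in B}y_v$ is $2^{-|D|}\pi$, so the models disagree on $p(x_B\cond\doo(x_A))$.
\end{proof}

\subsection{Several clusters}

\begin{proof}[Proof of Theorem~\ref{th:two}]
The edges are $a\to b$, $z_1\to a$, $c_1\leftrightarrow a$, $z_2\to b$, $c_2\leftrightarrow b$ and the four bidirected edges between $T_1$ and $T_2$. Each of $\{z_1\}$ and $\{z_2\}$ satisfies the back-door criterion. Moreover, $\{a,z_2\}$ d-separates $b$ from $T_1$, and $z_1$ d-separates $a$ from $T_2$.

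By the first separation, $h=\E[g(X_b)\cond X_a,X_{z_2}]$ solves \eqref{eq:bridge}. Now let $h$ be any bounded solution and let $f$ be integrable. Multiply \eqref{eq:bridge} by $f(X_a)/p(X_a\cond X_{z_1})$, which is an integrable function of $(X_a,X_{T_1})$, and take expectations. By the second separation, the left side becomes $\int f(x_a)\E[h(x_a,X_{T_2})]\,dx_a$. By adjustment for $z_1$, the right side becomes $\int f(x_a)\E[g(X_b)\cond\doo(x_a)]\,dx_a$. As $f$ is arbitrary and solutions transfer along recodings, part 1 follows.

For part 2, let all variables be signs and write distributions as densities with respect to the uniform one. Suppose that $\Psi$ is twice continuously differentiable near the density $1$ and returns $\E[X_b\cond\doo(X_a=1)]$. The edge $a\to b$ realizes $1+\eta x_ax_b$ with effect $\eta$, so the derivative of $\Psi$ at $1$ in the direction $x_ax_b$ equals one.

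For $i,j\in\{z,c\}$, consider the path with vertices $a,i_1,j_2,b$. Put a uniform latent sign on each of its bidirected edges. Let the conditional mean of each vertex on it be $\eta$ times its parent on the path, if it has one, plus $\sqrt\eta$ times the sum of its latent signs. The two other vertices are uniform. Recode the clusters so that their first coordinates are $s=x_{i_1}$ and $t=x_{j_2}$. Averaging over the latent signs gives
\begin{align*}
p_{cc}&=1+\eta(x_as+st+tx_b)+\eta^2x_a\,s\,t\,x_b,\\
p_{zc}&=p_{cc}+\eta^2x_at,\\
p_{cz}&=p_{cc}+\eta^2sx_b,\\
p_{zz}&=p_{cc}+\eta^2x_at+\eta^2sx_b+\eta^3x_ax_b .
\end{align*}
The effect is zero in all four models. A mixed second difference of $\Psi$ with two increments of order $\eta^2$ is $O(\eta^4)$. Therefore
\[
0=\Psi(p_{zz})-\Psi(p_{zc})-\Psi(p_{cz})+\Psi(p_{cc})=\eta^3+O(\eta^4),
\]
a contradiction. A formula in sums, products and quotients is smooth on positive distributions, which gives the last claim.
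\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:three}]
For $j=1,\ldots,r$, the diagram $\sG_r$ has a chain $v_{j,1}\to\cdots\to v_{j,3j}\to b$. Its other edges are $a\to v_{r,1}$ and $v_{j,1}\to a$ for $j<r$. For $l=1,2,3$, let $T_l=\{v_{j,i}: i\equiv l \pmod 3\}$.

Let $r<r'$. Take a Markov chain of uniform signs on $a,v_{r,1},\ldots,v_{r,3r},b$ with successive correlations $1/2$, and keep all other variables constant. This is a model of both $\sG_r$ and $\sG_{r'}$, with the same distribution of the clusters. The effect is $p(x_b\cond x_a)$ in the first and $p(x_b)$ in the second. So no functional is valid in both.

To prove identifiability in $\sG_r$, put $S_1=(X_a,X_{T_1})$, $S_2=X_{T_2}$ and $S_3=X_{T_3}$. Grouping the conditional densities of the vertices gives
\begin{equation}\label{eq:cycle}
p(s_1,s_2,s_3)=k_1(s_1\cond s_3)\,k_2(s_2\cond s_1)\,k_3(s_3\cond s_2)
\end{equation}
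with positive probability kernels $k_i$. Run a Markov chain that applies $k_1,k_2,k_3$ in each round, starting from a value of $S_3$. The vector $(X_a,X_{v_{1,1}},\ldots,X_{v_{r,1}})$ is drawn afresh in every round. The value of $v_{j,i}$ in round $r$ descends from the value of $v_{j,1}$ in round $r-\lfloor(i-1)/3\rfloor\ge1$. Thus the distribution of $S_3$ in round $r$ does not depend on the starting value.

In particular, the endpoints $v_{j,3j}$ in round $r$ originate in distinct rounds, and the endpoint of chain $r$ originates in round one. Condition on $X_a=x_a$ in round one. The endpoints are then independent. The endpoint of chain $r$ has its conditional distribution given $x_a$, and the others have their marginal distributions. This is their joint distribution under $\doo(x_a)$. Drawing $X_b$ from $p(x_b\cond x_{T_3})$ at the end of round $r$ therefore yields the effect.

It remains to show that the distribution determines the kernels. Suppose that an indistinguishable model gives, after recoding, kernels $k_i'$ in \eqref{eq:cycle}. By positivity, we may take all densities with respect to the marginal distributions of the $S_i$. The following equalities hold almost everywhere, with indices modulo three. The functions $f_i=\log(k_i'/k_i)$ sum to zero. Fixing $s_2$ shows that $f_1=g_1(s_1)-g_3(s_3)$ for some functions $g_1,g_3$. Then $f_2+g_1=g_3-f_3$. The left side does not involve $s_3$ and the right side does not involve $s_1$, so both equal a function $g_2(s_2)$. With $h_i=\exp g_i$, we get $k_i'=k_ih_i/h_{i-1}$. Normalization gives
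\[
h_{i-1}(s_{i-1})=\int k_i(s_i\cond s_{i-1})\,h_i(s_i)\,ds_i .
\]
Iterating for $r$ rounds shows that $h_3$ is constant, since the chain forgets its starting value. Then $h_2$ and $h_1$ equal the same constant, and $k_i'=k_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:number}]
Besides $a$ and $b$, the diagram $\sG_\sK$ has vertices $z_i,w_i,m_i$ for each vertex $i$ of $\sK$, with edges
\[
z_i\to a\to m_i\to b,\qquad w_i\to m_i,\qquad w_i\to b,\qquad a\leftrightarrow w_i\leftrightarrow z_i .
\]
It also has $z_j\leftrightarrow m_i$ whenever $i$ and $j$ are adjacent in $\sK$.

\emph{Upper bound.} Under $\doo(x_a)$, the pairs $(X_{w_i},X_{m_i})$ are independent and $X_{w_i}$ keeps its marginal distribution. The conditional distribution of $b$ given its parents is also unchanged. So the effect is identifiable if each $p(x_{m_i}\cond\doo(x_a,x_{w_i}))$ is. The ancestors of $m_i$ are $m_i$, $a$, $w_i$ and all the $z_j$. Among these vertices, a path from $m_i$ that does not start with an edge from $a$ or $w_i$ starts with $m_i\leftrightarrow z_j$ for some $j\ne i$, and can continue only by $z_j\to a$. Adjustment for all the $z_j$ is therefore valid. Hence the effect is identifiable in $\sG_\sK$ for every $\sK$.

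Now take a proper coloring of $\sK$ with $\chi$ colors. For each color, form one cluster of its $z$-vertices, one of its $w$-vertices and one of its $m$-vertices. The induced graph is $\sG_{\sK'}$, where $\sK'$ is the loopless graph on the colors obtained from $\sK$. Lemma~\ref{lem:induced} gives $\kappa\le3\chi$.

\emph{Lower bound.} Let $i$ and $j$ be adjacent. All variables are signs, uniform unless specified, and densities are taken with respect to the uniform distribution. In the first model, give $b$ conditional mean $\frac12x_{w_j}x_{m_i}$. Apply Lemma~\ref{lem:sign} to $\{a,w_j,z_j,m_i\}$ with
\[
g_{z_j}=x_{z_j},\qquad g_a=x_ax_{z_j},\qquad g_{m_i}=x_{m_i}x_a,\qquad g_{w_j}=x_{w_j}.
\]
The density is $(1+\epsilon x_{w_j}x_{m_i})(1+\frac12x_bx_{w_j}x_{m_i})$, and $\E[X_b\cond\doo(x_a)]=0$.

In the second model, $m_j$ has conditional mean $\epsilon x_{w_j}$ and $b$ has conditional mean $\frac12x_{w_j}x_{m_j}$. Here $\E[X_b\cond\doo(x_a)]=\epsilon/2$, and the density is the first one with $m_i$ and $m_j$ exchanged. So the effect is not identifiable if $m_i$ and $m_j$ share a cluster.

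In the third model, all variables are independent and $X_b$ has mean $\epsilon/2$. Its density $1+\frac\epsilon2x_b$ equals the first density averaged over $x_{m_i}$. So the effect is not identifiable if $m_i$ is unrecorded.

Any clusters that identify the effect thus contain every $m_i$ and define a proper coloring of $\sK$. This proves $\kappa\ge\chi$. Complete graphs give the linear lower bound. Approximating the chromatic number within $n^{1-\delta}$ is NP-hard for every $\delta>0$ \citep{zuckerman}, and the constant factors of our reduction are absorbed by decreasing $\delta$. The last claim holds because the upper bound was obtained through an induced graph, while the lower bound applies to induced graphs by Lemma~\ref{lem:induced}.
\end{proof}

\section{Formulas, C-factors and Hedges}\label{app:hedges}

\paragraph{The four formulas.}
If a diagram satisfies (N) or (U), the effect equals \eqref{eq:N} or \eqref{eq:U} by the third or second rule of do-calculus \citep{pearl}. Formula \eqref{eq:B} equals the effect in all models of a diagram if and only if the diagram satisfies (B) \citep{svr,perkovic}. If a diagram satisfies (F), the effect equals \eqref{eq:F}, by the do-calculus derivation of \citet[Theorem~1.1]{wu}.

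\paragraph{C-factors.}
For a set $C$ of recorded vertices, let $Q[C]$ be the density of $X_C$ under intervention on all other recorded vertices. In terms of the latent projection $\sH$, the function $Q[C]$ involves only $C$ and its parents, and it is the product of $Q[D]$ over the c-components $D$ of $\sH[C]$. If $v\in C$ has no child in $C$, then $\int Q[C]\,dx_v=Q[C\setminus\{v\}]$ \citep{tian,richardson}.

\paragraph{Hedges.}
If $p(x_B\cond\doo(x_A))$ is not identifiable in a diagram, there is a hedge \citep{shpitser,shpitser23}. We use the following properties of its two vertex sets $S\subset F$. Both are nonempty and connected by bidirected edges. The set $F$ meets $A$, and $S$ does not. Every member of $F\setminus S$ has a child in $F$. Every member of $S$ has a directed path to $B$ that avoids $A$.

\end{document}
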